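# Ising machines with one global control are universal and reach the Parisi energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising machines are often ranked by their steady states, and by this measure the coherent Ising machine (CIM) is predicted to miss the ground state at every finite gain. Here we ask what such machines can do far from a steady state. We prove that one injected waveform, independent of the instance and of its size, makes the CIM carry out any given polynomial message-passing algorithm. This holds at every fixed gain and positive coupling, and hence in every phase. The digitized machine digCIM has a similar property. So does simulated bifurcation, which needs only a gain schedule. All three therefore reach the ground-state energy of the Sherrington–Kirkpatrick model to any accuracy, in a time and at a noise level independent of the number of spins. On graphs of bounded degree the CIM matches every local algorithm. We prove that the controls exist and do not claim that they are practical.

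---

Many tasks in scheduling, design and inference reduce to finding low-energy states of an Ising model. Given a symmetric matrix $J$, one looks for spins $\sigma\in\{\pm1\}^N$ that minimize

$$E(\sigma)=-\frac1{2N}\sum_{ij}J_{ij}\sigma_i\sigma_j. \tag{1}$$

An analog Ising machine evolves real amplitudes $x\in\mathbb R^N$ and returns $\operatorname{sgn}x$ [1]. We study the CIM [2], its digitized variant digCIM [3], and adiabatic simulated bifurcation (aSB) [4]:

$$\text{CIM:}\qquad \dot x=ax-x^3+\xi Jx+h(t)\,b+\zeta,\qquad x(0)=0, \tag{2}$$

$$\text{digCIM:}\qquad \dot x=ax+\xi J\operatorname{sgn}x+h(t)\,\mathbf 1+\zeta,\qquad x(0)=0, \tag{3}$$

$$\text{aSB:}\qquad \ddot x=a(t)x-x^3+\xi Jx+\zeta,\qquad x(0)=0,\quad \dot x(0)=\mathbf 1. \tag{4}$$

Products and functions of vectors act site by site. Here $a$ is the gain, $\xi$ is the coupling strength, and $\zeta$ is white noise with covariance $2T\delta_{ij}\delta(t-t')$. The injected field is a scalar waveform $h(t)$ times a fixed pattern $b$, which is the all-ones vector $\mathbf 1$ unless stated otherwise. Adding reflecting walls at $\pm B$ to Eq. (2) gives clipCIM.

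Zhou et al. [3] applied the replica method to such machines on the Sherrington–Kirkpatrick (SK) model and identified paramagnetic, gapless, gap-opened and binary phases. They found that the equilibrium decoded energy of the CIM stays above the ground state at finite gain, argued in favor of digitization, and called for schedules based on non-equilibrium dynamics. Landscape calculations [5] and dynamical mean-field theory [6] support this picture. The simulations of Ref. [6] suggest that some machines approach the SK ground-state energy. To our knowledge, this has not been proved for any of Eqs. (2)–(4) under any schedule.

For digital algorithms the problem is settled. Montanari's message-passing algorithm [7] reaches the SK ground-state energy under a hypothesis since proved by Lopatto [8]; see also Refs. [9,10]. It stores a history of vectors and applies specially designed nonlinearities. The CIM has one amplitude per spin and one fixed nonlinearity.

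In this letter we show that this difference does not limit the accuracy that can be reached. A single global control suffices to program the machine. Universality under global control is known for quantum Ising systems whose couplings are chosen by the designer [11]. In our setting the couplings are the input, and one control must serve all instances of all sizes.

*Tree polynomials.* Write $\langle v\rangle=N^{-1}\sum_iv_i$ and $\|v\|^2=\langle v^2\rangle$. An instance is a pair $(J,b)$, where the entries of $b$ lie in a fixed finite set $\Omega\subset(0,\infty)$.

A *tree polynomial* is an expression built from $\mathbf 1$ and $b$ by linear combinations, sitewise products and multiplication by $J$. Its degree is the largest number of factors $J$ in a monomial. For example, $b\,J\big((J\mathbf 1)^2\big)$ has degree three. These expressions are the outputs of message-passing algorithms with polynomial updates and arbitrary memory [12]. On the instances considered below they also approximate algorithms with Lipschitz updates (Sec. 5 of the Supplementary Material, SM).

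A family of instances is *tame* if $\|J\|_{\rm op}$ is bounded on it and, for each tree polynomial $P$, so is $\|P(J,b)\|$. Matrices with bounded absolute row sums form a tame family. Gaussian matrices lie in one with probability tending to one.

*Universality.* Our main result says that the machines can output any tree polynomial, up to a positive factor that decoding ignores. For digCIM the last operation must be a multiplication by $J$.

**Theorem 1.** *Fix a tame family and a tree polynomial $P$ of degree at most $D$. Consider one of the following cases.*

1. *The CIM or clipCIM, at any fixed $a$ and $B$. The control is $h(t)$, and $|h|$ may be required to stay below any given $h_0>0$.*
2. *The digCIM, at any fixed $a$, with $b=\mathbf 1$ and $P=JQ$ for a tree polynomial $Q$. The control is $h(t)$.*
3. *The aSB machine, with $b=\mathbf 1$. The control is $a(t)$.*

*There are constants $r,C,\xi_0>0$ such that, for each $0<\xi\le\xi_0$, some bounded control and readout time $t_f\le C$ give*

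$$\mathbb E\,\Big\|\frac{x(t_f)}{r\xi^D}-P(J,b)\Big\|^2\le C\xi^2 \tag{5}$$

*for every instance in the family and every $0\le T\le\xi^{2D+2}$. In the first two cases $t_f=1$. The bound still holds if the machine's couplings differ from $J$ by at most $\xi^D$ in operator norm.*

The proof (SM Secs. 1–4) expands the amplitudes in powers of $\xi$. The coefficients of the trees obey a closed, finite system of equations in which neither $N$ nor $J$ appears. We show that this system can be steered to any point near the origin, so the coefficients can be prescribed independently.

The cubic term of the CIM is what makes this possible. A common amplitude $\bar x(t)$ gives small deviations a gain $a-3\bar x^2$ and a quadratic response $-3\bar x$, and the injection modulates both. In aSB the common initial momentum takes over the role of the injection. The idea of steering an expansion in an unknown parameter comes from ensemble control [13], and we use classical controllability tools [14,15].

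*Ground state of the SK model.* Let the $J_{ij}$, $i<j$, be independent Gaussians of mean zero and variance $1/N$, with $J_{ii}=0$. Then $\min E$ converges to the Parisi value $E_0\approx-0.763$ [16].

**Theorem 2.** *Let $\varepsilon>0$. For each machine below there are a control, a readout time $t_f$ and a temperature $T_0>0$, none depending on $N$ or $J$, such that for $0\le T\le T_0$,*

$$\limsup_{N\to\infty}\ \mathbb E\,E\big(\operatorname{sgn}x(t_f)\big)\le E_0+\varepsilon. \tag{6}$$

1. *The CIM and digCIM with uniform injection, at every fixed $a$ and every fixed $\xi>0$.*
2. *The CIM and clipCIM with uniform injection $|h|\le h_0$, at every fixed $a$, $B$, $h_0$ and every sufficiently small $\xi>0$.*
3. *The aSB machine, with a gain schedule alone, at every sufficiently small $\xi>0$.*

The proof (SM Secs. 5–6) applies Theorem 1 to a polynomial form of Montanari's algorithm.

*Digitization.* The case for digCIM in Ref. [3] is that its fixed points solve the zero-temperature Thouless–Anderson–Palmer (TAP) equations. Every state that is stable under single flips has this property, so it does not decide which fixed point is reached. The TAP equations enter our proof in a related way. The digCIM outputs the local field of the computed state, and these equations ensure that the field and the state have the same signs.

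*Implications for the phase diagram.* The equilibrium decoded energy is not a lower bound for the driven machine. At $\xi=1$ and $a<-2$, the CIM landscape is convex and the equilibrium decoded energy found in Ref. [3] exceeds $-2/\pi$. Theorem 2 reaches $E_0+\varepsilon$ there.

At the other extreme, $a/\xi\gg1$, a weak injection writes the answer before the gap opens. The machine can then be left alone, and its own bifurcation amplifies the answer to a nearly binary state (Appendix B).

*Generalization to sparse problems.* Benchmarks such as Gset include planar and toroidal graphs. Consider graphs of degree at most $d$ whose couplings lie in a fixed finite set. A *local algorithm* gives each vertex an independent uniform seed in $[0,1]$ and chooses $\sigma_i$ by a fixed rule from the couplings and seeds within a fixed distance of $i$.

**Theorem 3.** *For every local algorithm and every $\varepsilon>0$, the CIM reproduces its output $\sigma$ on all such graphs:*

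$$\mathbb E\|\operatorname{sgn}x(1)-\sigma\|^2\le\varepsilon .$$

*Here $b_i$ is a function of the seed at $i$, the gain is arbitrary, and $h$, $\xi$ and $T>0$ do not depend on the graph. In particular, they can be chosen so that $\mathbb E\,E(\operatorname{sgn}x(1))\le\min E+\varepsilon$ whenever the graph is planar or is a subgraph of a periodic cubic lattice of fixed dimension.*

A fixed number of iterations of any machine in Ref. [3], under any schedule, is a local algorithm. None of them can therefore beat the driven CIM on these graphs in a bounded number of iterations.

*Conclusion.* One global control lets the CIM, digCIM and aSB reach the SK ground-state energy with resources independent of $N$. For these machines, equilibrium rankings do not determine the best attainable accuracy.

We have not estimated the constants. The admissible noise and control errors are positive but should be expected to shrink very quickly with $\varepsilon$. Our controls are also far from monotone ramps, and we do not decide whether ordinary annealing is optimal. The CIM without injection remains open, as does simCIM, whose only nonlinearity is a hard wall.

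## Appendix A: Arbitrary Coupling Strength

Fix $a$ and $\xi>0$ in Eq. (2), and put $\tilde x(s)=\delta^{1/2}x(\delta s)$. Then $\tilde x$ is a CIM with gain $0$, coupling strength $\delta$, matrix $aI+\xi J$, injection $\delta^{3/2}h$ and temperature $\delta^2T$.

The tree polynomials in $aI+\xi J$ are the same as those in $J$, and tameness is preserved. Theorem 1 therefore applies with $\delta$ as the small parameter. In the original units the injection is a short, strong pulse.

Equation (3) is unchanged when $x$, $\xi$, $h$ and $\sqrt T$ are multiplied by the same positive constant. So for digCIM, too, the value of $\xi$ is no restriction.

## Appendix B: Readout at Full Amplitude

Take the CIM with $a>0$, and suppose that $\|P-\sigma\|\le\varepsilon$ for a binary $\sigma$. After the waveform of Theorem 1, set $h=0$ and restart the clock. Let $\hat x$ solve $\dot{\hat x}=a\hat x-\hat x^3$ with $\hat x(0)=r\xi^DP$. Then $\|\hat x\|\le C\xi^De^{at}$.

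Since the cube is increasing, Itô's formula shows that $\nu=\mathbb E\|x-\hat x\|^2$ satisfies

$$\dot\nu\le2(a+C\xi)\nu+C\xi^{D+1}e^{at}\sqrt\nu+2T,\qquad \nu(0)\le C\xi^{2D+2}.$$

Define $t_1$ by $r\xi^De^{at_1}=K$. Then $t_1=O(\log(1/\xi))$, and $\sqrt{\nu(t_1)}\le CK\xi(1+t_1)e^{C\xi t_1}$, which tends to zero with $\xi$. Also

$$\hat x(t_1)=KP\big[1+K^2P^2(1-e^{-2at_1})/a\big]^{-1/2},$$

which is within $O(\varepsilon)$ of $\sqrt a\,\sigma$ for large $K$. The machine thus comes within $O(\varepsilon)$ of $\sqrt a\,\sigma$ at a time independent of $N$.

# Supplementary Material

Constants denoted by $C$ may change from line to line. They never depend on $\xi$, $N$ or the instance.

## 1 The truncated machines

For $\omega\in\Omega$, let $e_\omega$ be the indicator vector of the sites with $b_i=\omega$. It is a polynomial in $b$.

Consider finite rooted trees whose vertices carry labels in $\Omega$. If the root of $\tau$ has label $\omega$ and its children are the roots of $\tau_1,\dots,\tau_k$, set

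$$\tau(J,b)=e_\omega\prod_{l=1}^k\big(J\,\tau_l(J,b)\big).$$

The degree $|\tau|$ is the number of edges. Every tree polynomial is a linear combination of these vectors.

Let $\mathcal A$ be the vector space with the trees as a basis. The product of two trees is obtained by merging their roots if the root labels agree, and is zero otherwise. This makes $\mathcal A$ a commutative graded algebra with unit $1=\sum_\omega e_\omega$. It contains $b=\sum_\omega\omega e_\omega$. Let $\mathsf J$ be the linear map that attaches a new root above a tree and sums over its label.

The evaluation map

$$\operatorname{ev}\Big(\sum_\tau y_\tau\tau\Big)=\sum_\tau y_\tau\,\xi^{|\tau|}\,\tau(J,b) \tag{S1}$$

respects products and satisfies $\operatorname{ev}(\mathsf Jy)=\xi J\operatorname{ev}(y)$.

Setting all trees of degree above $D$ to zero gives a finite-dimensional algebra $\mathcal A_D$ on which $\mathsf J$ still acts. We identify it, as a vector space, with the span of the trees of degree at most $D$. Table 1 defines three control systems on it.

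**Table 1.** The truncated machines.

| Machine | Equation | State space for $y$ | Initial state |
|---|---|---|---|
| CIM | $\dot y=ay-y^3+\mathsf Jy+u(t)b$ | $\mathcal A_D$ | $y=0$ |
| digCIM | $\dot y=ay+\mathsf J\phi(y)+u(t)1$ | $\mathbb R1+\mathsf J\mathcal A_D$ | $y=0$ |
| aSB | $\ddot y=u(t)y-y^3+\mathsf Jy$ | $\mathcal A_D$ | $y=0,\ \dot y=1$ |

In the last two rows $\Omega=\{1\}$. The function $\phi$ is the odd polynomial with $\phi'(v)\propto(1-v^2)^{D+1}$ and $\phi(1)=1$.

Each system is triangular. Its degree-zero coefficients solve the equations of uncoupled spins. Every other coefficient solves a linear equation forced by coefficients of lower degree. Solutions therefore exist for all time, with bounds that depend only on the duration and on $\sup|u|$.

**Proposition 4.** *For each system in Table 1 there are a neighborhood $\mathcal O$ of $y=0$ in its state space and a constant $C$ with the following property. Every point of $\mathcal O$ equals $y(t_f)$ for some control with $|u|\le C$ and some $t_f\le C$. In the first two cases one may require $t_f=1$ and $|u|\le h_0$, for any given $h_0>0$.*

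## 2 Controllability of the CIM and digCIM

We write $[X,Y]=Y'X-X'Y$ for the Lie bracket, where the prime denotes the Jacobian. We use the following theorem on odd systems [14].

> Let $f$ be an odd polynomial vector field on $\mathbb R^n$ and let $b$ be a constant field. Suppose the Lie algebra generated by $f$ and $b$ spans $\mathbb R^n$ at the origin. Then, for every $h_0>0$, the points reached from $0$ at time $1$ by $\dot y=f(y)+u(t)b$, with $u$ measurable and $|u|\le h_0$, contain a neighborhood of $0$.

This is a special case of Sussmann's criterion, since every bracket containing $b$ an even number of times is an odd field and vanishes at $0$.

Both drifts in Table 1 are odd. It suffices to show that the Lie algebra $\mathcal L$ contains every constant field.

**CIM.** Here $f(y)=ay-y^3+\mathsf Jy$. For constant fields $v_1,v_2,v_3$,

$$[v_1,[v_2,[v_3,f]]]=-6v_1v_2v_3. \tag{S2}$$

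Hence $b,b^3,b^5,\dots\in\mathcal L$. The elements of $\Omega$ are distinct and positive, so by the Vandermonde determinant these powers span all the $e_\omega$. In particular $1\in\mathcal L$.

Next, $[1,[1,f]]=-6y$, so the linear field $y$ lies in $\mathcal L$. Since $[y,f]=-2y^3$, the field $y^3$ lies in $\mathcal L$. So does $\mathsf Jy=f-ay+y^3$.

The constant fields in $\mathcal L$ are now closed under products, by (S2) with $v_3=1$. They are closed under $\mathsf J$, because $[v,\mathsf Jy]=\mathsf Jv$. They include every $e_\omega$, so they exhaust $\mathcal A_D$.

**digCIM.** Here $f(y)=ay+\mathsf J\phi(y)$. Bracketing $k\ge2$ times with the constant field $1$ gives $\mathsf J\phi^{(k)}(y)$. Since $\phi$ has degree $2D+3$, these derivatives span all polynomials of degree at most $2D+1$. Thus $\mathsf J(y^k)\in\mathcal L$ for $0\le k\le D$.

Bracketing this field with constant fields $v_1,\dots,v_k\in\mathcal L$ gives $k!\,\mathsf J(v_1\cdots v_k)$. Each tree $\tau$ of degree at most $D$ is a product of at most $D$ factors $\mathsf J\tau_l$ with $|\tau_l|<|\tau|$. By induction on the degree, $\mathsf J\tau\in\mathcal L$ for every $\tau$. ∎

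## 3 Controllability of aSB

Here the control multiplies the state and the initial point is not an equilibrium, so we argue directly. Step 3 follows the saturation method of Ref. [15].

Write $p=\dot y$. We consider families of maps of $\mathcal A_D^2$ that are jointly continuous in the state and in a finite-dimensional parameter. Call a family *realizable* if, on every compact set of states and parameters, it is a uniform limit of flow maps of piecewise constant controls whose values and durations depend continuously on the parameter. Compositions and locally uniform limits of realizable families are realizable.

**Step 1: four shears.** For $c\in\mathbb R$ and $s\ge0$, define

$$\mathsf G_c:p\mapsto p+cy,\qquad \mathsf F_c:y\mapsto y+cp,\qquad \mathsf C_s:p\mapsto p-sy^3,\qquad \mathsf K_s:p\mapsto p+s\mathsf Jy.$$

In each case the other variable is unchanged. We claim that all four families are realizable.

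Applying $u=c/t$ for a time $t\to0$ gives $\mathsf G_c$. Let $\Phi_t$ be the flow with $u=0$. For $\lambda>0$,

$$\mathsf G_{(1-\lambda)/(\lambda t)}\circ\Phi_t\circ\mathsf G_{(\lambda-1)/t}\ \longrightarrow\ \mathsf S_\lambda:(y,p)\mapsto(\lambda y,p/\lambda)\qquad(t\to0).$$

Indeed, without the force $\mathsf Jy-y^3$ the left side sends $(y,p)$ to $(\lambda y+tp,\,p/\lambda)$. The force stays bounded during the flight, so it changes $p$ by $O(t)$ and $y$ by $O(t^2)$. After the last kick the total error is $O(t)$.

The conjugate $\mathsf S_\lambda^{-1}\Phi_t\mathsf S_\lambda$ is the flow of

$$\dot y=\lambda^{-2}p,\qquad \dot p=\lambda^2\mathsf Jy-\lambda^4y^3. \tag{S3}$$

Taking $t=\lambda^2s$ with $\lambda\to0$ gives $\mathsf F_s$ for $s\ge0$. Taking $t=\lambda^{-4}s$ with $\lambda\to\infty$ gives $\mathsf C_s$.

The map $\mathsf R=\mathsf F_1\mathsf G_{-1}\mathsf F_1$ sends $(y,p)$ to $(p,-y)$, so $\mathsf R^{-1}=\mathsf R^3$ is realizable. Hence so is $\mathsf F_c=\mathsf R\mathsf G_{-c}\mathsf R^{-1}$ for every real $c$.

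By the Trotter product formula, we can now cancel the term $\lambda^{-2}p$ in (S3). Running the remaining flow for a time $s/\lambda^2$, with $\lambda\to0$, gives $\mathsf K_s$.

**Step 2: magnification.** Introduce coordinates near the initial state by $(y,p)=(\eta\tilde y,\,1+\eta\tilde p)$. Call a family of maps of $(\tilde y,\tilde p)$ *available* if, given a compact set and a tolerance, it is within that tolerance of a realizable family for every sufficiently small $\eta$. Available families are also closed under composition and locally uniform limits.

In the new coordinates, $\mathsf G_c$, $\mathsf K_s$ and $\mathsf C_{s/\eta^2}$ act exactly as $\mathsf G_c$, $\mathsf K_s$ and $\mathsf C_s$. The realizable map

$$\mathsf F_{-s/2}\,\mathsf R\,\mathsf C_{s/2}\,\mathsf R^{-1}:\ y\mapsto y+\tfrac s2(p^3-p)$$

acts as $\tilde y\mapsto\tilde y+s\tilde p+O(\eta)$. So $\mathsf F_s$ for $s\ge0$, and hence $\mathsf R^{\pm1}$, are available as maps of $(\tilde y,\tilde p)$.

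Finally, $\mathsf F_{c\eta}$ acts as $\tilde y\mapsto\tilde y+c1+O(\eta)$. This supplies the translation that the injection provides in the CIM.

**Step 3: all translations.** Let $\mathsf T_v$ be the map $\tilde y\mapsto\tilde y+v$. Let $V$ be the set of $v$ for which $(\mathsf T_{cv})_{c\in\mathbb R}$ is available. It is a linear space containing $1$. For $v\in V$ and $L\to\infty$,

$$\mathsf T_{-Lv}\mathsf K_{s/L}\mathsf T_{Lv}\to(\tilde p\mapsto\tilde p+s\mathsf Jv),\qquad \mathsf T_{-Lv}\mathsf C_{s/L^3}\mathsf T_{Lv}\to(\tilde p\mapsto\tilde p-sv^3).$$

Replacing $v$ by $-v$ gives the opposite signs. Conjugating by $\mathsf R$ turns these into translations of $\tilde y$. Thus $V$ is closed under $\mathsf J$ and under cubes.

By polarization, $V$ is closed under triple products. Since $1\in V$, it is closed under all products. Therefore $V=\mathcal A_D$.

**Step 4: exact steering.** Composing translations along a basis shows that the family $(\mathsf T_v)_{v\in\mathcal A_D}$ is available. So for some $\eta>0$ there are controls, continuous in $v$ on the closed unit ball, that steer the initial state to a point with $|\tilde y(v)-v|\le1/2$.

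For $|w|\le1/2$, the map $v\mapsto w+v-\tilde y(v)$ sends the unit ball to itself. By Brouwer's theorem it has a fixed point, at which $\tilde y(v)=w$. The final values of $y$ therefore cover the ball of radius $\eta/2$. By compactness, the controls and their durations are bounded. This completes the proof of Proposition 4. ∎

## 4 From the truncated machines to $N$ spins

We now prove Theorem 1. In the first two cases, decrease $h_0$ so that the degree-zero coefficients of $y$ stay below $\frac12\min(B,1)$ in absolute value, with $B=\infty$ when there are no walls.

Write $P=\sum_\tau p_\tau\tau$. Choose $r>0$ so small that

$$y^*=r\sum_\tau p_\tau\xi^{D-|\tau|}\tau\in\mathcal O\qquad\text{for all }0<\xi\le1.$$

Let $u$ steer the truncated machine to $y^*$, and put $Y(t)=\operatorname{ev}y(t)$. Then $Y(t_f)=r\xi^DP(J,b)$.

**An approximate solution.** The vector $Y$ satisfies the equation in Table 1, with $\xi J$ in place of $\mathsf J$, up to a residual $\rho$. The residual is the evaluation of the discarded terms. These are finitely many trees of degree above $D$ with bounded coefficients, so tameness gives

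$$\|\rho(t)\|\le C\xi^{D+1}. \tag{S4}$$

We also need $Y$ to be bounded at every site. Let $S$ be the set of sites at which $|\tau(J,b)_i|>\xi^{-1/2}$ for some tree with $1\le|\tau|\le D$. Powers of trees are tree polynomials, so Markov's inequality gives $|S|/N\le C_k\xi^k$ for every $k$.

Replace $Y$ by zero on $S$. This changes the residual, the initial state and the final state by finitely many terms of the form $1_SQ$ or $J(1_SQ)$, where $Q$ is a tree polynomial with bounded degree and coefficients. By Cauchy–Schwarz, each has norm at most $C(|S|/N)^{1/4}$.

So (S4) still holds, and the initial and final states change by $O(\xi^{D+1})$. For small $\xi$ we now have $|Y_i|\le\min(B,1)$ in the first two cases, and $|Y_i|+|\dot Y_i|\le C$ in the third.

An error of operator norm $\xi^D$ in the couplings adds another $O(\xi^{D+1})$ to $\rho$. Below, $J$ denotes the matrix that the machine actually uses. It remains to prove that $\mathbb E\|x(t_f)-Y(t_f)\|^2\le C\xi^{2D+2}$.

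**CIM and clipCIM.** Take $h=u$ and put $e=x-Y$. We have $e_i(x_i^3-Y_i^3)\ge0$. Reflection at the walls cannot increase $|e_i|$, because $|Y_i|\le B$. Itô's formula gives

$$\frac d{dt}\mathbb E\|e\|^2\le C\,\mathbb E\|e\|^2+\|\rho\|^2+2T,$$

and Gronwall's inequality gives the claim.

**aSB.** Take $a=u$, put $e=x-Y$, and define

$$\Gamma(Y,e)=\tfrac32Y^2e^2+Ye^3+\tfrac14e^4,\qquad \mathcal E=\big\langle\tfrac12\dot e^2+\tfrac12e^2+\Gamma(Y,e)\big\rangle.$$

Then $\Gamma\ge e^4/12$ and $\partial_e\Gamma=x^3-Y^3$. Since $\ddot e=ae-\partial_e\Gamma+\xi Je-\rho+\zeta$,

$$\frac d{dt}\mathbb E\mathcal E=\mathbb E\big\langle\dot e\,\big((a+1)e+\xi Je-\rho\big)+\dot Y(3Ye^2+e^3)\big\rangle+T\le C\,\mathbb E\mathcal E+\|\rho\|^2+T.$$

Here we used the sitewise bounds on $Y$ and $\dot Y$, together with $|e|^3\le e^2+e^4$. Gronwall's inequality again gives the claim.

**digCIM.** We smooth the sign function by a fast common oscillation, a device known as dither [17]. Extend $\phi$ from $[-1,1]$ by the constants $\pm1$. This makes it Lipschitz and nondecreasing, and does not change $\phi(Y)$.

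Choose $\theta\le\xi^{2D+2}$ with $1/\theta$ an integer. Let $w_0$ be obtained by applying $\phi^{-1}$ to a triangle wave of amplitude one and period $\theta$ that starts at zero. For each real $z$, the average of $\operatorname{sgn}(z+w_0(t))$ over a period is $\phi(z)$. Let $w$ be smooth and $\theta$-periodic, with $w(0)=0$ and $|w-w_0|\le\theta$.

Take $h=u+\dot w-aw$. Then $v=x-w\mathbf 1$ satisfies $v(1)=x(1)$ and

$$\dot v=av+\xi J\operatorname{sgn}(v+w\mathbf 1)+u\mathbf 1+\zeta.$$

The following argument applies to any solution, with any values in $[-1,1]$ assigned to $\operatorname{sgn}0$.

Over one period $I$, the time averages of $\operatorname{sgn}(v_i+w)$ and of $\phi(v_i)$ both lie between $\phi(\min_Iv_i-\theta)$ and $\phi(\max_Iv_i+\theta)$. The drift of $v$ is bounded in mean square, so $\mathbb E\|\max_Iv-\min_Iv\|^2\le C\theta$. Summing over periods shows that

$$R(t)=\int_0^t\big[\operatorname{sgn}(v+w\mathbf 1)-\phi(v)\big]ds\qquad\text{satisfies}\qquad \mathbb E\|R(t)\|^2\le C\theta.$$

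Finally,

$$v-Y=\int_0^t\big[a(v-Y)+\xi J(\phi(v)-\phi(Y))-\rho+\zeta\big]ds+\xi JR(t).$$

Gronwall's inequality gives $\mathbb E\|v(1)-Y(1)\|^2\le C(\xi^{2D+2}+\theta+T)$. This proves Theorem 1. ∎

## 5 Tree polynomials of the SK model

In this section and the next, $b=\mathbf 1$. We add independent $\mathcal N(0,2/N)$ diagonal entries to $J$, so that it belongs to the Gaussian orthogonal ensemble (GOE). The added matrix tends to zero in operator norm. It does not affect limiting energies, and the last sentence of Theorem 1 allows the machine to run without it.

Let $z_1,z_2,\dots$ be independent standard Gaussians. Let $u_1,\dots,u_n$ be polynomials that are orthonormal for their law, with $u_k$ depending only on $z_1,\dots,z_{k-1}$. Define tree polynomials recursively by

$$U_k=u_k(Z_1,\dots,Z_{k-1}),\qquad Z_k=JU_k-\sum_{l<k}\mathbb E[u_kz_l]\,U_l. \tag{S5}$$

The next lemma is a standard form of state evolution [12]. We recall its proof by Bolthausen's conditioning argument [18].

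**Lemma 5.** *For every continuous $F$ of polynomial growth, $\langle F(Z_1,\dots,Z_n)\rangle\to\mathbb EF(z_1,\dots,z_n)$ in probability.*

*Proof.* The Gaussian law is determined by its moments, so it suffices to treat polynomial $F$. Assume the claim for $Z_1,\dots,Z_{k-1}$. Then $\langle U_jU_l\rangle\to\delta_{jl}$ for $j,l\le k$, and $\langle U_kJU_l\rangle\to\mathbb E[u_kz_l]$ for $l<k$.

Let $\Pi$ be the projection onto the span of $U_1,\dots,U_{k-1}$, and put $v=\Pi^\perp U_k$. Decompose

$$JU_k=J\Pi U_k+\Pi Jv+\Pi^\perp Jv.$$

Write $o(1)$ for scalars that tend to zero in probability. The first term is $\sum_{l<k}o(1)JU_l$. The second is $\sum_{l<k}(\mathbb E[u_kz_l]+o(1))U_l$.

Given $JU_1,\dots,JU_{k-1}$, the matrix $\Pi^\perp J\Pi^\perp$ has the law of the same compression of an independent GOE matrix. So the third term has the conditional law of $\|v\|\Pi^\perp g+o(1)v$, where $g$ is a fresh standard Gaussian vector. Moreover, $\|v\|\to1$ and $\Pi g=\sum_{l<k}o(1)U_l$.

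Thus $Z_k$ equals $g$ plus $o(1)$ multiples of vectors with bounded empirical moments. Hölder's inequality and the conditional law of large numbers complete the induction. ∎

**Tameness.** Any finite set of tree polynomials consists of polynomials in $Z_1,\dots,Z_n$ for a suitable sequence $(u_k)$. Sums and products clearly preserve this property. If $P=p(Z_1,\dots,Z_n)$, the Gram–Schmidt procedure writes $p$ as a combination of $u_1,\dots,u_n$ and at most one new polynomial $u_{n+1}$. By (S5), $JP$ is then a polynomial in $Z_1,\dots,Z_{n+1}$.

Hence each $\|\tau(J,\mathbf 1)\|$ converges in probability to a constant. Choose $L_\tau$ larger than this constant, and so large that $\sum_\tau\sup_N\mathbb P(\|\tau\|>L_\tau)<\infty$. The conditions $\|J\|_{\rm op}\le3$ and $\|\tau\|\le L_\tau$ for all $\tau$ define a tame family. By dominated convergence, its probability tends to one.

**Lipschitz updates.** Consider a finite program that starts from $\mathbf 1$. At each step it either multiplies a stored vector by $J$ or applies a Lipschitz function $F$ sitewise to stored vectors. We claim that its output can be approximated in $\|\cdot\|$ by a tree polynomial, with probability tending to one.

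Both operations are Lipschitz in $\|\cdot\|$, so by induction it suffices to approximate $F(P_1,\dots,P_k)$ for tree polynomials $P_l$. This is a continuous function of $Z_1,\dots,Z_n$ with polynomial growth. By Lemma 5, a truncation of its Hermite expansion approximates it.

When the absolute row sums of $J$ are bounded, the entries of the $P_l$ are bounded, and the Weierstrass theorem gives the same conclusion.

## 6 The decoded energy of the SK model

We use the following known facts.

For $\beta>1$, the Parisi measure at inverse temperature $\beta$ is supported on an interval $[0,q]$ [8]. Let $\mu(t)$ be its distribution function. Under this condition, Sec. 3 of Ref. [7] provides a bounded continuous process $g_t$, adapted to a Brownian motion $W$, with the properties below. Put

$$M_t=\int_0^tg_s\,dW_s,\qquad X_t=\beta W_t+\beta^2\int_0^t\mu(s)M_s\,ds.$$

Then $M_q=\tanh X_q$, and for $t\le q$,

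$$\mathbb Eg_t^2=1,\qquad c(t):=\mathbb Eg_t=\beta\int_t^1\mu(s)\,ds. \tag{S6}$$

Furthermore, $q\to1$ and $\int_0^qc(t)\,dt\to-E_0$ as $\beta\to\infty$. In terms of the solution $\Phi$ of the Parisi equation, $g_t=\beta\,\partial_x^2\Phi(t,X_t)$.

Write $M=M_q$ and define $H=W_q+\int_0^qc(t)\,dM_t$. The Itô isometry and an integration by parts give

$$\mathbb EM^2=q,\qquad \tfrac12\mathbb E[MH]=\int_0^qc(t)\,dt,\qquad H=\frac{\operatorname{artanh}M}{\beta}+\beta(1-q)M. \tag{S7}$$

The last identity is the TAP equation. It shows that $H$ has the sign of $M$ and that $|H|\ge|M|/\beta$.

**A tree polynomial of low energy.** The construction is that of Ref. [7], with polynomial updates. Let $K$ be a power of two, put $\Delta=q/K$, and let $z_k=(W_{k\Delta}-W_{(k-1)\Delta})/\sqrt\Delta$.

By martingale convergence and the $L^2$ continuity of $g$, the conditional expectation $\mathbb E[g_{k\Delta}\mid z_1,\dots,z_k]$ approximates $g_{k\Delta}$ in $L^2$, uniformly in $k$ as $K\to\infty$. Truncating its Hermite expansion and normalizing gives polynomials $\gamma_k(z_1,\dots,z_k)$ with

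$$\mathbb E\gamma_k^2=1,\qquad \max_{k<K}\mathbb E(\gamma_k-g_{k\Delta})^2\to0.$$

Take $u_1=1$ and $u_{k+1}=\gamma_{k-1}z_k$ for $1\le k\le K$. These are orthonormal, and $\mathbb E[u_{k+1}z_l]=\delta_{kl}\,\mathbb E\gamma_{k-1}$. By (S5),

$$P=\sqrt\Delta\sum_{k=1}^KU_{k+1}\qquad\text{satisfies}\qquad JP=\sqrt\Delta\sum_{k=1}^K\big(Z_{k+1}+(\mathbb E\gamma_{k-1})\,U_k\big).$$

With $z_k$ in place of $Z_k$, these sums converge in $L^2$ to $M$ and $H$ as $K\to\infty$. By Lemma 5, the empirical law of $(P,JP)$ and its second moments converge to those of $(M,H)$, when first $N\to\infty$ and then $K\to\infty$.

Extend Eq. (1) to real vectors. In the same limit,

$$E(P)\to-\int_0^qc(t)\,dt,\qquad \|P-\operatorname{sgn}P\|^2\to\mathbb E(1-|M|)^2\le1-q. \tag{S8}$$

**Proof of Theorem 2.** Apply Theorem 1 to the target $V=P$, or to $V=JP$ for digCIM. Call a site *good* if $|P_i|>1/2$ and $V_i\operatorname{sgn}P_i>1/(2\beta)$.

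These conditions are open. By (S7), the limiting variables satisfy them whenever $|M|>1/2$. So the limiting fraction of sites that are not good is at most

$$\mathbb P(|M|\le\tfrac12)\le\tfrac43(1-q).$$

By Eq. (5) and Markov's inequality, the expected fraction of good sites with $\operatorname{sgn}x_i(t_f)\ne\operatorname{sgn}P_i$ is at most $4\beta^2C\xi^2$. Together with (S8), this gives

$$\mathbb E\|\operatorname{sgn}x(t_f)-P\|\le4\sqrt{1-q}+o(1)$$

for all $J$ in an event of probability tending to one. Here the expectation is over the noise, and the limits are taken in the order $N\to\infty$, $\xi\to0$, $K\to\infty$.

Now use $|E(v)-E(w)|\le\frac12\|J\|_{\rm op}\|v-w\|\,\|v+w\|$. The exceptional event contributes $o(1)$, because $|E(\sigma)|\le\|J\|_{\rm op}/2$ and $\mathbb E\|J\|_{\rm op}^2$ is bounded. Therefore

$$\mathbb E\,E(\operatorname{sgn}x(t_f))\le-\int_0^qc(t)\,dt+12\sqrt{1-q}+o(1).$$

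Choose $\beta$ large, then $K$ large, then $\xi$ small. This proves Eq. (6) for all the machines at small coupling. The rescalings of Appendix A give the first case of the theorem. ∎

## 7 Graphs of bounded degree

We prove Theorem 3. These instances have bounded row sums, so they form a tame family.

**Local algorithms are close to tree polynomials.** Let the algorithm have radius $R$. Round each seed down to $k$ binary digits, and let $b_i$ be one plus the result.

There are finitely many weighted rooted balls of radius $R$. By martingale convergence, for large $k$ a rule that sees only the rounded seeds agrees with the algorithm at any given vertex with probability at least $1-\delta$. For large $k$, the labels $b_j$ within distance $R+1$ of that vertex are also distinct with probability at least $1-\delta$.

Consider the tree polynomials

$$e_{\omega_0}J\big(e_{\omega_1}J(\cdots Je_{\omega_l})\big),\qquad 0\le l\le R+1.$$

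At site $i$, each is the total weight of the walks from $i$ with a given sequence of labels. When the nearby labels are distinct, there is at most one such walk. The values then determine the labeled ball of radius $R$. They also determine its couplings, which are ratios of values for consecutive lengths.

These polynomials take finitely many values over all instances. By interpolation, every function of their values is a polynomial in them. We obtain a tree polynomial $P$, with entries $\pm1$, such that $\mathbb P(P_i\ne\sigma_i)\le2\delta$ at every vertex.

Since $P$ is binary, Eq. (5) gives $\mathbb E\|\operatorname{sgn}x(1)-P\|^2\le4C\xi^2$. Taking $\delta$ and then $\xi$ small proves the first claim.

**Planar graphs and lattices.** For every $\delta>0$ there is a $k$ such that these graphs split into connected pieces of at most $k$ vertices after the removal of $\delta N$ edges. For planar graphs of bounded degree this follows from the separator theorem [19]. For lattices one uses boxes.

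Consider the following block version of local search, with randomness and tie-breaking drawn from the seeds. In each round, every connected set of at most $k$ vertices is activated independently with probability $1/2$. An activated set that neither meets nor is adjacent to another activated set receives its best assignment given the remaining spins. Each set is updated with probability at least some $\kappa=\kappa(k,d)>0$, and the energy gains of simultaneous updates add.

Let $L$ bound the absolute values of the couplings. Suppose the current energy exceeds the minimum by $\nu$. Comparing each piece of the partition with a ground state shows that the possible gains of the pieces sum to at least $\nu-6L\delta$.

The expected excess after $n$ rounds therefore satisfies

$$\nu_{n+1}\le\nu_n-\kappa(\nu_n-6L\delta),\qquad \nu_0\le Ld.$$

After a number of rounds independent of the graph, it is at most $7L\delta$. This procedure is a local algorithm, so the first claim transfers its performance to the CIM. ∎
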